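# Avalanches of transient activity in a stochastic cellular automata model of neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the avalanche that follows one spontaneous flip in the pacemaker-driven neural network of Goltsev, de Abreu, Dorogovtsev and Mendes. The network is an infinite directed random graph, initially at rest, with no other noise. The flipped neuron soon returns to its former state, and this changes the critical exponents. For equal switching rates we find the generating function of the avalanche size in closed form. At the critical point the size distribution decays as $s^{-7/4}$, whereas a permanent flip gives $s^{-3/2}$. In a purely excitatory network the new exponent requires equal rates of activation and deactivation. Inhibition removes this requirement: with both types of neurons and arbitrary rates, the probabilities that the size, the total pulse length and the duration of a critical avalanche exceed $s$ are of order $s^{-3/4}$, $s^{-3/5}$ and $s^{-3/2}$.

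## I. INTRODUCTION

Spontaneous activity in cortical tissue comes in bursts with a broad distribution of sizes [1]. These neuronal avalanches are usually compared with a critical branching process, whose size distribution is $G(s)\propto s^{-3/2}$. Sparse random networks are locally trees, so this is the law one expects on them. Goltsev *et al.* [2] derived it for a stochastic network of excitatory threshold neurons at its hybrid phase transition, and conjectured that it holds with inhibitory neurons too. Their calculation counts all neurons that would follow the first one if it kept its new state forever.

The rules of their model suggest another question. A neuron that is activated spontaneously has a subthreshold input, so it switches off again. The front of activation is then pursued by a front of deactivation. How large is the avalanche of such a transient event?

We answer this question for the pacemaker-driven network, in the infinite size limit, for a single flip in a network at rest. With equal switching rates we obtain the size distribution exactly, and at the critical point $G(s)\propto s^{-7/4}$. The reason is that the length of a pulse performs an unbiased random walk as it passes from neuron to neuron, and the pulse disappears when its length reaches zero. In an excitatory network any difference between the on and off rates biases this walk and destroys the exponent. Our main result is that inhibition cancels the bias exactly. With both types of neurons, the critical size distribution has the tail $s^{-3/4}$ for all values of the four switching rates. We also show that, with inhibition and a threshold of at least two, the critical point comes strictly before the hybrid transition.

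Without inhibition, our avalanche is the chase-escape process of Kordzakhia [3]. Bordenave [4] studied it by differential equations, and Kortchemski [5] represented it as a killed branching random walk. We use both ideas. Those works concern supercritical trees, while our trees are critical or subcritical and carry pulses of two signs. Critical branching with killing was studied for Brownian particles by Lalley and Zheng [6] and for centred Lévy particles by Hou, Ren and Song [7], who proved a $t^{-3/2}$ tail for the extinction time. There the absence of drift is a hypothesis. The exponent $7/4$ was found by Delorme, Le Doussal and Wiese [8] for an elastic interface whose displacement is imposed at one point. To our knowledge, its appearance in a random neural network, the exact distribution, its protection by inhibition and the exponent $3/5$ are new.

## II. MODEL

Neurons are the vertices of a directed classical random graph with mean in- and out-degree $c$. We take the infinite size limit first. Seen from a random neuron, the *root*, the network is then a tree. Each neuron has independent Poisson$(c)$ numbers of incoming and outgoing links, besides the link that leads toward the root.

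Each neuron independently has type $a=e$ (excitatory) or $a=i$ (inhibitory) with probability $g_a$, where $g_e>0$. Put $J_e=1$ and $J_i=-1$. The input $V$ of a neuron is the sum of $J_a$ over its active presynaptic neurons. Independently, each neuron is a permanently active pacemaker with probability $F\in(0,1)$. The other neurons are *ordinary*. They have an integer threshold $\Omega\ge1$ and obey two rules:

(i) An inactive neuron of type $a$ with $V\ge\Omega$ becomes active at rate $1/t_a^+$.

(ii) An active neuron of type $a$ with $V<\Omega$ becomes inactive at rate $1/t_a^-$.

In Ref. [2] the rates are *symmetric*: $t_a^+=t_a^-=1/\mu_a$. A configuration is *at rest* if neither rule applies to any neuron. This property does not depend on the rates.

The model of Ref. [2] also allows spontaneous activation and deactivation. We isolate one such event. In a network at rest an ordinary root is flipped at time zero, and afterwards all ordinary neurons, including the root, obey (i) and (ii). A *pulse* is an interval that a neuron spends away from its resting state. The avalanche has three characteristics:

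- the size $S_0$, which is the number of pulses;
- the total length $S_1$ of the pulses;
- the duration $T$, which is the time when the last pulse ends.

Active neurons fire at a fixed frequency in this model, so $S_1$ measures the number of spikes added or removed. Below, $C$ denotes constants that may change from line to line, and $\asymp$ means equality up to bounded factors.

## III. STEADY STATES AND REST

We first need a network at rest. In this section the rates are symmetric. Initial states of ordinary neurons are chosen independently, with probabilities that depend only on the type. An ordinary neuron then copies $\Theta(t)=\mathbf 1\{V(t)\ge\Omega\}$ at the rings of a Poisson clock of rate $\mu_a$. Its presynaptic neurons evolve independently, so the activities obey the rate equations of Ref. [2],

$$
\dot\rho_a/\mu_a=F-\rho_a+(1-F)\Psi(\rho_e,\rho_i). \tag{1}
$$

Here $\Psi$ is the probability that a difference of independent Poisson variables with means $cg_e\rho_e$ and $cg_i\rho_i$ is at least $\Omega$. In a steady state $\rho_e=\rho_i=\rho$, and we call this difference $V_\rho$. Define

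$$
\begin{gathered}
b_e=(1-F)c\,P(V_\rho=\Omega-1),\qquad b_i=(1-F)c\,P(V_\rho=\Omega),\\
n_a=g_ab_a,\qquad n=n_e+n_i,\qquad \beta=\sum_ag_ab_a^2 .
\end{gathered} \tag{2}
$$

The partial derivatives of $(1-F)\Psi$ are $n_e$ and $-n_i$. The following statement is the damage-spreading criterion of Derrida and Pomeau [9], adapted to this dynamics.

**Proposition 1.** *Suppose the solution of Eq. (1) tends to the steady state $\rho$. If $n\le1$, the state of every neuron converges in probability, and the limiting configuration is at rest. If $n>1$, the root switches infinitely often with positive probability.*

*Proof.* Let $d_a(t,t')$ be the probability that a root of type $a$ has different states at times $t$ and $t'$. Put $d=\max_a\limsup_{t,t'\to\infty}d_a(t,t')$. Clocks are independent of inputs, so

$$
d\le(1-F)\limsup_{t,t'\to\infty}P\big(\Theta(t)\ne\Theta(t')\big).
$$

Choose a sequence that realizes this upper limit and along which $d_a(t,t')\to\bar d_a\le d$. Consider the numbers of type-$a$ inputs active at both times, only at $t$, and only at $t'$. In the limit they are independent Poisson variables with means $cg_a(\rho-\bar d_a/2)$, $cg_a\bar d_a/2$ and $cg_a\bar d_a/2$.

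Represent them by a Poisson process of intensity $cg_a$ on a line, viewed through the window $[\vartheta\bar d_a/2,\ \rho+\vartheta\bar d_a/2]$ at $\vartheta=0$ and $\vartheta=1$. As $\vartheta$ increases, points of type $a$ enter or leave at total rate $cg_a\bar d_a$. At each such event the signed count of the other points has the law of $V_\rho$. The mean number of threshold crossings is therefore $\sum_an_a\bar d_a/(1-F)$. If $d>0$, this mean is positive and two crossings occur with positive probability. The mean then strictly exceeds the probability that the end values differ, and so $d<nd$.

Thus $n\le1$ implies $d=0$, and the state of the root converges in probability. The same holds for the root of every independent incoming branch. An ordinary neuron whose inputs converge tends to the limit of its $\Theta$. Convergence therefore extends to all neurons, and the limit is at rest.

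Now let $n>1$, and suppose that the root almost surely switches finitely often. Let $d_a(t)\to0$ be the probability that its state at time $t$ differs from its final state. Its inputs have the same property, and the number of them that differ from their final states is Poisson. Hence

$$
\dot d_a/\mu_a=-d_a+(1+o(1))\sum_{a'}n_{a'}d_{a'} .
$$

Also $d_a(t)\ge e^{-\mu_at}d_a(0)>0$. So $\sum_an_ad_a/\mu_a$ is positive and eventually increasing, a contradiction. ∎

We call $n=1$ the *critical point*. To locate it, let $\Omega\ge2$ and follow the lowest steady state as $F$ grows. For $\mu_e=\mu_i$ this is the state reached when all ordinary neurons start inactive. Suppose it has a first jump at $F_c$, the hybrid transition. At that fold $n_e-n_i=1$, so

$$
n(F_c)=1+2n_i . \tag{3}
$$

Without inhibition, $F_c$ is critical. With inhibition, $n$ is continuous on $(0,F_c]$ and tends to zero with $F$. It therefore reaches 1 at some $F_*<F_c$, and at $F_c$ itself the network does not come to rest. The steady state at $F_*$ is linearly stable for all $\mu_e,\mu_i$, since the Jacobian of Eq. (1) has trace $\mu_e(n_e-1)-\mu_i(1+n_i)<0$ and determinant $2n_i\mu_e\mu_i>0$. The activity has no singularity there.

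From now on $n\le1$, and the network starts in the resting configuration of Proposition 1. When the rates are not symmetric, we assume that it has been prepared in this configuration.

## IV. BASIC AVALANCHE EQUATIONS

Call an ordinary postsynaptic neighbour of a neuron $j$ a *follower* of $j$ if its other inputs sum to $\Omega-1$ when $j$ is excitatory, or to $\Omega$ when $j$ is inhibitory. Only followers respond to a change of $j$. Their other inputs come from disjoint branches of the tree, which are independent and which the avalanche cannot reach. So the followers of the root, their followers, and so on form a Galton–Watson tree. A neuron of type $a$ has a Poisson$(b_a)$ number of followers, with independent types of law $g_a$.

A permanent flip changes the whole follower tree. For a root of random type, the generating function of its size satisfies

$$
B(z)=z\sum_ag_ae^{-b_a(1-B(z))}. \tag{4}
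$$

For $g_i=0$ this gives the avalanche distribution of Ref. [2]. At $n=1$ it gives the exponent $3/2$, with or without inhibition.

For a transient flip we must also follow the pulses. Give a neuron the polarity $p=+$ if it is inactive at rest, and $p=-$ otherwise. We call $(a,p)$ its *class*. Followers of a neuron of class $(a,p)$ have polarity $pJ_a$.

Suppose a neuron has a pulse of length $x$. A follower of class $(a,p)$ leaves its resting state after an exponential delay $\xi$ of mean $t_a^p$, provided $\xi<x$. After the presynaptic pulse ends, it returns with an independent exponential delay $\xi'$ of mean $t_a^{-p}$. It thus has one pulse, of length

$$
x-\xi+\xi'\qquad\text{if }\xi<x, \tag{5}
$$

and no pulse otherwise. The pulse of a spontaneously flipped root has length $\xi'$.

Fix $\gamma\in\{0,1\}$ and $\lambda>0$. Let $u_a^p(x)=1-Ee^{-\lambda S_\gamma}$ for a root of class $(a,p)$ with a pulse of length $x$. Put

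$$
v_a^p(x)=E\,u_a^p(x+\xi'),\qquad w_a^p(x)=E[v_a^p(x-\xi);\,\xi<x],\qquad W^p=\sum_ag_aw_a^p .
$$

Followers are Poisson in number and delays are exponential, so

$$
\begin{gathered}
u_a^p=1-\exp\big(-\lambda x^\gamma-b_aW^{pJ_a}\big),\\
t_a^p\,(w_a^p)'=v_a^p-w_a^p,\qquad t_a^{-p}\,(v_a^p)'=v_a^p-u_a^p,\qquad w_a^p(0)=0 .
\end{gathered} \tag{6}
$$

The spontaneous avalanche is described by $v_a^p(0)$. All these functions are nonnegative and nondecreasing, because a longer pulse lengthens every pulse that descends from it.

Let $\delta_a=t_a^+-t_a^-$ and define the fluxes $K_a^p=t_a^{-p}v_a^p-t_a^pw_a^p$. Equations (6) give

$$
(K_a^p)'=w_a^p-u_a^p,\qquad K_a^p=t_a^+t_a^-(w_a^p)'-p\,\delta_aw_a^p . \tag{7}
$$

## V. EQUAL SWITCHING RATES

**Theorem 2.** *Let all $t_a^\pm$ be equal, let $n\le1$, and let the root have type $a$ with probability $g_a$. The generating function $H(z)=\sum_sG(s)z^s$ of the size $S_0$ is given by*

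$$
[1-H(z)]^2=1-B(z)^2-2z\sum_ag_a\frac{1-e^{-b_a(1-B(z))}}{b_a}. \tag{8}
$$

*For $n<1$ the mean size is $(1-n)^{-1/2}$. For $n=1$,*

$$
G(s)\sim\frac{\sqrt3}{2\,\Gamma(1/4)}\Big(\frac2\beta\Big)^{1/4}s^{-7/4}. \tag{9}
$$

*Proof.* Take the common mean delay as the unit of time, and put $\gamma=0$, $z=e^{-\lambda}$. Polarity plays no role, and Eqs. (6) reduce to

$$
W''=-R(W),\qquad R(w)=1-w-z\sum_ag_ae^{-b_aw}, \tag{10}
$$

with $W(0)=0$ and $W'(0)=1-H$. The follower tree is finite, and as $x\to\infty$ all of it takes part in the avalanche. Hence $W\to1-B$ and $W'\to0$. Multiplying Eq. (10) by $W'$ and integrating gives

$$
(1-H)^2=2\int_0^{1-B}R(w)\,dw,
$$

which is Eq. (8). If $n<1$, then $1-B\sim(1-z)/(1-n)$ as $z\uparrow1$. The right side is then asymptotic to $(1-z)^2/(1-n)$, which gives the mean.

Let $n=1$. The offspring generating function in Eq. (4) is entire and aperiodic. By Theorem VI.6 of Ref. [10], $B$ continues analytically to a disc of radius greater than 1 indented at $z=1$, where $1-B\sim\sqrt{2(1-z)/\beta}$. The right side of Eq. (8) is analytic in the same domain. Since

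$$
R(w)=1-z-\tfrac12\beta w^2+O\big(|1-z||w|+|w|^3\big),
$$

it is asymptotic to $\frac43\sqrt{2/\beta}\,(1-z)^{3/2}$ near $z=1$. It has no other zero on the closed unit disc, because $G(1)>0$ implies $H(z)\ne1$ there. So $H$ is analytic in a smaller indented disc, and

$$
1-H\sim\frac2{\sqrt3}\Big(\frac2\beta\Big)^{1/4}(1-z)^{3/4}.
$$

The transfer theorem (Corollary VI.1 of Ref. [10]) turns $(1-z)^{3/4}$ into the coefficient $s^{-7/4}/\Gamma(-3/4)$. This proves Eq. (9). ∎

For the excitatory network of Ref. [2] at its hybrid transition, Eq. (8) reads

$$
H(z)=1-\sqrt{2(1-z)-[1-B(z)]^2}.
$$

For $g_i=0$ the mean $(1-n)^{-1/2}$ agrees with the formula in Theorem 1.4 of Ref. [4], continued to subcritical trees. The mean size after a permanent flip is $(1-n)^{-1}$.

## VI. UNEQUAL RATES AND INHIBITION

In this section $n=1$. We use Karamata's theorem in the following form [11]: for $X\ge0$ and $0<\theta<1$, if $1-Ee^{-\lambda X}\sim A\lambda^\theta$ as $\lambda\downarrow0$, then $P(X>s)\sim As^{-\theta}/\Gamma(1-\theta)$.

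The mean number of descending paths in the follower tree with successive types $a_0,\dots,a_k$ is

$$
\prod_{j=1}^kb_{a_{j-1}}g_{a_j}=\frac{b_{a_0}}{b_{a_k}}\prod_{j=1}^kn_{a_j}. \tag{11}
$$

Up to a bounded factor, the mean of a sum over one generation is thus an average along a single *line of descent*, whose types are independent with probabilities $n_a$. On this line put $X_j=X_{j-1}-\xi_j+\xi_j'$, where $X_0$ is the length of the root pulse. If the $j$th neuron has a pulse, its length is $X_j$.

Consider first a purely excitatory network, and drop the indices $a$ and $p$.

**Proposition 3.** *Let $g_i=0$ and $n=1$, and let the root be inactive at rest. If $t^-<t^+$, then $ES_0<\infty$. If $t^->t^+$, then*

$$
P(S_0>s)\sim(1-t^+/t^-)\sqrt{2/(\pi s)} .
$$

*For a root that is active at rest, exchange $t^+$ and $t^-$.*

*Proof.* If $t^-<t^+$, the walk $X_j$ has negative drift and exponential moments. Hence $ES_0\le\sum_jP(X_j>0)<\infty$.

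Let $t^->t^+$, and put $w_\infty=1-B(z)$. With $R$ as in Eq. (10), the flux satisfies $K'=-R(w)\le0$ and tends to $(t^--t^+)w_\infty$. By Eq. (7), $t^+t^-w'\ge(t^--t^+)(w_\infty-w)$, so $\int_0^\infty(w_\infty-w)\,dx\le Cw_\infty$. On $[0,w_\infty]$ we have $|R'|\le w_\infty$, and $R(w_\infty)=0$. Therefore

$$
t^-v(0)=K(0)=(t^--t^+)w_\infty+O(w_\infty^2).
$$

Since $w_\infty\sim\sqrt{2\lambda}$, Karamata's theorem gives the claim. ∎

Without inhibition, the exponent $7/4$ thus needs exactly equal rates. An inhibitory neuron, however, turns a pulse of activity into a pulse of silence, and this reverses the drift. To state the consequence, put

$$
\sigma^2=\sum_an_a\big[(t_a^+)^2+(t_a^-)^2\big]+\frac{n_e}{n_i}\,\delta_e^2 . \tag{12}
$$

Let $\omega_\gamma=\psi'(0)$, where $\psi$ is the solution of

$$
\psi''=\psi^2-y^\gamma,\qquad\psi(0)=0,\qquad\psi\ge0\ \text{ on }[0,\infty). \tag{13}
$$

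Existence and uniqueness are proved below. For $\gamma=0$ the solution increases to 1, and the energy integral gives $\omega_0=2/\sqrt3$. For $\gamma=1$, Eq. (13) is the first Painlevé equation in the form studied by Holmes and Spence [12], and numerically $\omega_1\approx0.924$.

**Theorem 4.** *Let $g_e,g_i>0$ and $n=1$, and let the four mean delays $t_a^\pm>0$ be arbitrary. There are constants $h_a^p>0$, with $\sum_{a,p}g_at_a^{-p}h_a^p=2$, such that after a spontaneous flip of a root of class $(a,p)$,*

$$
P(S_\gamma>s)\sim\frac{h_a^p\,\omega_\gamma}{\Gamma(1-\theta)}\Big(\frac{\sigma^4}{2\beta}\Big)^{1-\theta}s^{-\theta},\qquad\theta=\frac3{4+\gamma}, \tag{14}
$$

*for $\gamma=0,1$. Moreover, $P(T>t)\asymp t^{-3/2}$ as $t\to\infty$.*

*Proof.* Write $\lambda=\varepsilon^{4+\gamma}$ and let $\varepsilon\to0$. Let $f$ be the vector of the eight functions $v_a^p,w_a^p$. Let $\mathbf b$ be the vector with entry $b_a$ in each position that belongs to type $a$.

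*Step 1. An upper bound.* Put $\bar\delta=\sum_an_a\delta_a$. On a line of descent the polarities obey $p_{j+1}=p_jJ_{a_j}$. Given the line up to its $j$th neuron, the mean of $X_{j+1}-X_j$ is $-\bar\delta p_{j+1}$, and the mean of $p_{j+2}-p_{j+1}$ is $-2n_ip_{j+1}$. Hence

$$
X_j-\frac{\bar\delta}{2n_i}\,p_{j+1} \tag{15}
$$

is a martingale whose increments have bounded variance. If $X_0=x$, it follows that $E|X_j|\le x+C\sqrt j$.

A critical Galton–Watson tree with finite positive offspring variance reaches generation $k$ with probability at most $C/k$ [13]. Together with Eq. (11), this gives

$$
u_a^p(x)\le C/k+C\lambda k(x+\sqrt k)^\gamma .
$$

Taking $k=\lceil\varepsilon^{-2}\rceil$, we obtain $|f(x)|\le C\varepsilon^2(1+\varepsilon x)$. All estimates in Steps 2–5 are uniform on $0\le x\le Y/\varepsilon$, for each fixed $Y$. In this range

$$
f=O(\varepsilon^2),\qquad f'=Mf+O(\varepsilon^4), \tag{16}
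$$

where the constant matrix $M$ is obtained by replacing $u_a^p$ with $b_aW^{pJ_a}$ in Eqs. (6).

*Step 2. The total flux.* Put $K=\sum_{a,p}g_aK_a^p$. Sum the first identity in Eq. (7), relabelling $pJ_a$ as $p$ in the terms $u_a^p$. The terms linear in $W^\pm$ cancel because $n=1$, and

$$
K'=\frac\beta2\big[(W^+)^2+(W^-)^2\big]-2\lambda x^\gamma+O(\varepsilon^6). \tag{17}
$$

The second identity in Eq. (7) gives

$$
K=\sum_{a,p}g_at_a^+t_a^-(w_a^p)'-\sum_ag_a\delta_a\Delta_a,\qquad\Delta_a=w_a^+-w_a^- . \tag{18}
$$

The last sum is the drift term. We now express it through derivatives. Put $\Delta=W^+-W^-$ and $\ell_a=(K_a^+-K_a^-)'$. By Eq. (7) and the mean value theorem,

$$
\Delta_a=J_a\big(b_a+O(\varepsilon^2)\big)\Delta+\ell_a,\qquad\big(2n_i+O(\varepsilon^2)\big)\Delta=\sum_ag_a\ell_a . \tag{19}
$$

The second equation follows by summing the first with weights $g_a$. Since $n_i>0$, we conclude that

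$$
\Delta=O(|f'|),\qquad K=\mathcal L(f')+O(\varepsilon^2|f'|),
$$

where $\mathcal L$ is the fixed linear form defined by Eqs. (18) and (19) without their error terms.

Substituting $\mathbf b$ for $f'$ turns $\ell_a$ into $-2\delta_ab_a$ and $\Delta$ into $-\bar\delta/n_i$. Thus

$$
\mathcal L(\mathbf b)=2\sum_an_a(t_a^+t_a^-+\delta_a^2)+\frac{n_e^2\delta_e^2-n_i^2\delta_i^2}{n_i}=\sigma^2 .
$$

The components of $f$ are monotone, so $\int_0^x|f'|=O(\varepsilon^2)$. Consequently

$$
\int_0^xK=\mathcal L\big(f(x)-f(0)\big)+O(\varepsilon^4). \tag{20}
$$

Take $x=1/\varepsilon$ and use $K'=O(\varepsilon^4)$ to get $K(0)=O(\varepsilon^3)$. Since $w_a^p(0)=0$ and $v_a^p(0)\ge0$, we also have $|f(0)|\le CK(0)$.

*Step 3. Slow variation.* We claim that $f'=o(\varepsilon^2)$ uniformly. It suffices to check this along sequences of points $x_\varepsilon\le Y/\varepsilon$ that stay bounded or tend to infinity.

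In the first case, $f(0)=O(\varepsilon^3)$, Eq. (16) and Gronwall's inequality give $f'(x_\varepsilon)=O(\varepsilon^3)$. In the second, a subsequence of $\varepsilon^{-2}f(x_\varepsilon+\cdot)$ converges locally uniformly, with its derivative, to a bounded nondecreasing solution of $f'=Mf$ on the whole line. A solution that is bounded on the whole line is a finite sum of terms proportional to $e^{i\nu x}$ with real $\nu$. If it is also monotone, it is constant. This proves the claim.

It follows that $\Delta=o(\varepsilon^2)$. Equations (6) then give

$$
f=W^+\mathbf b+o(\varepsilon^2). \tag{21}
$$

*Step 4. The limiting equation.* Put $\phi_\varepsilon(y)=\varepsilon^{-2}W^+(y/\varepsilon)$ and $\kappa_\varepsilon(y)=\varepsilon^{-3}K(y/\varepsilon)$. By Eqs. (17), (20) and (21), locally uniformly in $y\ge0$,

$$
\sigma^2\phi_\varepsilon(y)=\int_0^y\kappa_\varepsilon+o(1),\qquad\kappa_\varepsilon'=\beta\phi_\varepsilon^2-2y^\gamma+o(1).
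$$

The Arzelà–Ascoli theorem gives subsequential limits $\phi$ and $\kappa=\sigma^2\phi'$. Each limit satisfies

$$
\sigma^2\phi''=\beta\phi^2-2y^\gamma,\qquad\phi(0)=0,\qquad\phi\ge0\ \text{ on }[0,\infty).
$$

The substitution $\phi(y)=(\sigma^2r^2/\beta)\psi(ry)$, with $r^{4+\gamma}=2\beta/\sigma^4$, turns this into Eq. (13). So Eq. (13) has a solution. Its initial slope is positive, since otherwise it would become negative at once.

Suppose there were two solutions, with $\psi_1'(0)>\psi_2'(0)$. Their difference $D$ satisfies $D''=(\psi_1+\psi_2)D$. It is therefore positive and increasing for $y>0$, and $D''\ge D^2$. Then $(D')^2\ge D'(0)^2+\frac23D^3$, so $D$ blows up at a finite $y$, which is impossible. The limit is thus unique, and

$$
K(0)\sim\sigma^2\phi'(0)\,\varepsilon^3=2\omega_\gamma\Big(\frac{\sigma^4}{2\beta}\Big)^{1-\theta}\lambda^\theta . \tag{22}
$$

*Step 5. The four classes.* By Eqs. (16) and (22) and the bound $|f(0)|\le CK(0)$, the functions $f/K(0)$ have locally uniform subsequential limits. Each is a nonnegative solution of $f'=Mf$ on $[0,\infty)$, with $w(0)=0$ and unit flux at zero. We show that these conditions determine $v(0)$.

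For such a solution put $\hat v_a^p=v_a^p/b_a$ and $\hat w_a^p=w_a^p/b_a$. Then

$$
t_a^p(\hat w_a^p)'=\hat v_a^p-\hat w_a^p,\qquad t_a^{-p}(\hat v_a^p)'=\hat v_a^p-\sum_{a'}n_{a'}\hat w_{a'}^{pJ_a}.
$$

Traverse each step of a line of descent at unit speed, first down by $\xi$ and then up by $\xi'$, and kill the motion at zero. Position, direction and class form a Markov process. The equations say that the function equal to $\hat w$ during descents and to $\hat v$ during ascents is harmonic for this process.

Stop it on leaving $(0,L+1)$, where $L\ge0$ is an integer. This gives $\hat v(L)=Q_L\hat v(L+1)$. The entries of the $4\times4$ matrix $Q_L$ are the probabilities of first reaching $L+1$ in each class, starting upward from $L$ in each class. They are bounded below by some $q>0$ independent of $L$. Indeed, both types occur, so any class can be reached from any other in two steps without going below $L$.

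By Birkhoff's theorem [14], matrices with entries in $[q,1]$ map the nonnegative cone to a set of bounded projective diameter, and they contract the projective metric by a fixed factor less than one. The cones $Q_0\cdots Q_L\mathbb R_+^4$ therefore shrink to one strictly positive ray. This ray contains $\hat v(0)$, and the unit flux fixes the scale.

Hence $v_a^p(0)/K(0)$ has a positive limit $h_a^p/2$ that does not depend on $\gamma$. The definition of $K(0)$ gives the stated normalization. Equation (22) and Karamata's theorem now prove Eq. (14).

*Step 6. Duration.* Let $Z_j$ be the number of pulses in generation $j$. Put $m_j=EZ_j$ and $\bar m_k=\sum_{j\le k}m_j$. For $k\ge1$,

$$
m_l\le Cm_j\quad(l\ge j),\qquad P(Z_{j+k}>0)\le\frac{Cm_j}k,\qquad E[Z_jZ_l]\le Ckm_j\quad(j,l\le k). \tag{23}
$$

The first two bounds follow by replacing the descendants of each pulse in generation $j$ by its full follower tree. For the third, fix a path from the root to generation $j$. Whether its end has a pulse depends only on the classes and delays along it. By the Poisson property, the other followers of its $j+1$ neurons are again Poisson in number and have independent follower trees. The mean size of generation $l$, given the path, is thus at most $1+C(j+1)$. Summing over paths gives the bound.

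Equation (14) implies $E\min(S_0,s)\asymp s^{1/4}$. By Eq. (23),

$$
E\min(S_0,k^2)\le\bar m_{2k}+k^2P(Z_{2k}>0)\le C\bar m_k .
$$

In the other direction, $U=\sum_{j\le k}Z_j$ satisfies $EU^2\le C_1k^2\bar m_k$. Since $\min(S_0,s)\ge U-U^2/s$, we get

$$
E\min(S_0,2C_1k^2)\ge\bar m_k/2 .
$$

Therefore $\bar m_k\asymp k^{1/2}$. The first bound in Eq. (23) gives $m_k\le C\bar m_k/k$ and $m_k\ge(\bar m_{Lk}-\bar m_k)/(CLk)$. Choosing $L$ large and fixed, we find $m_k\asymp k^{-1/2}$. The other two bounds, with $P(Z_k>0)\ge m_k^2/EZ_k^2$, yield

$$
P(Z_k>0)\asymp k^{-3/2}.
$$

Finally, a pulse in generation $j$ ends at a time that is a sum of $j+1$ independent exponential delays. Their means lie between the smallest and largest of the $t_a^\pm$, which we call $t_{\min}$ and $t_{\max}$. Each generation of the follower tree has bounded mean size. A union bound and Chernoff's inequality give, up to errors exponentially small in $t$,

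$$
P\big(Z_{\lceil2t/t_{\min}\rceil}>0\big)\le P(T>t)\le P\big(Z_{\lfloor t/(2t_{\max})\rfloor}>0\big).
$$

This completes the proof. ∎

Step 5 also shows that $u_a^p(x)/K(0)$ has a positive limit for each fixed $x>0$. The tail exponents $3/4$ and $3/5$ therefore hold after a stimulus of any fixed finite length as well.

## VII. DISCUSSION

The exponents have a simple heuristic reading. A critical follower tree reaches depth $k$ with probability of order $1/k$, and a pulse survives to that depth with probability of order $k^{-1/2}$. Such an avalanche contains about $k^2$ pulses, each of length about $k^{1/2}$. So events of probability $k^{-3/2}$ have $T\approx k$, $S_0\approx k^2$ and $S_1\approx k^{5/2}$. Although the network has no geometry, the pulse length acts as a spatial coordinate with an absorbing wall. This explains the coincidence with the interface exponent of Ref. [8].

The mechanism rests on a particular feature of the model of Ref. [2]: in the absence of noise, a neuron stays active for as long as its input is above threshold. A long pulse is therefore inherited by the followers. In the usual branching models of neuronal avalanches, each activation has its own independent lifetime.

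Inhibition has two separate effects. In the rate equations it enters through $n_e-n_i$, whereas the follower tree grows with $n_e+n_i$. This separates the critical point from the hybrid transition. The $s^{-3/2}$ law conjectured in Ref. [2] does hold for a permanent flip, but at $F_*$. Inhibition also reverses the polarity of pulses, and this cancels the drift of their length. Circuit designers use inverting stages in the same way to compensate for unequal rise and fall times. In Eq. (12) the cancelled drift reappears as the extra variance $n_e\delta_e^2/n_i$. For $\delta_e\ne0$ it diverges as inhibition is removed, in agreement with Proposition 3.

The results have several limits. They concern one avalanche in the infinite network, and we have not treated loops in finite graphs or overlapping avalanches at a positive noise rate. Proposition 1 is proved only for symmetric rates. For other rates we do not claim that the network finds the resting configuration by itself. For unequal rates we have proved the tail law (14), not the pointwise law (9), and for the duration we have found the order of the tail but not its amplitude.

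## VIII. CONCLUSION

We have determined the statistics of the avalanche caused by one transient flip in an infinite, pacemaker-driven threshold network at rest. For equal switching rates its size distribution is exactly solvable and has the critical exponent $7/4$. In an excitatory network this exponent depends on the equality of the on and off rates. With inhibitory neurons present, the critical tails of size, total pulse length and duration have the exponents $3/4$, $3/5$ and $3/2$ for all rates. A tree-like architecture and critical branching are thus not sufficient for the $s^{-3/2}$ law.
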